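# Step Blue Noise Exists up to Its Maximal Zero Region in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral theory of sample design predicts generalization error from the power spectrum of the sampler. Its model case is step blue noise, whose spectrum is zero on a ball and one elsewhere. The existence of this sampler has been inferred from two nonnegativity conditions that are only known to be necessary. We prove that, in every sufficiently high dimension $d$, step blue noise with $N$ points per unit volume exists if and only if its zero region has radius at most $(N\Gamma(1+d/2))^{1/d}/\sqrt\pi$. More generally, the two conditions are sufficient for a broad class of isotropic blue noise spectra, with no smoothness assumption and no loss of density. In particular, one sampler can have both an exact zero region and an exact Poisson disk constraint. The proof combines convex duality with a limit law for sums over a random lattice and its dual.

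## 1 Introduction

When training inputs can be chosen, it is natural to ask how much a good design gains over random sampling. Building on the Fourier analysis of Monte Carlo integration [2], Kailkhura, Thiagarajan, Li and Bremer [1] express the mean squared gap between empirical and population risk through the power spectral density (PSD) of the sampler. They evaluate this expression for step blue noise [3, 4], whose PSD vanishes for $|k|<\rho_z$ and equals one beyond. For the radius they take

$$\rho_z^*=\left(\frac{N\,\Gamma(1+d/2)}{\pi^{d/2}}\right)^{1/d},\tag{1}$$

the largest value at which the PSD and the pair correlation function (PCF) are both nonnegative. Their blue noise error bounds, and their analysis as $d\to\infty$, presuppose that a sampler with this spectrum exists. As they note, the sufficiency of the two conditions is unproved.

This is an instance of the realizability problem of statistical mechanics. Yamada [5] found a further obstruction that matters in low dimension. Torquato and Stillinger [6] conjectured that, for hard-core correlations, nonnegativity becomes sufficient in high dimension; see also [7]. The general existence theorem of Kuna, Lebowitz and Speer [8] covers weak correlations, and its hypothesis forces the PSD to stay above $1-1/e$. It therefore cannot produce a zero region. Numerical methods match target spectra approximately [3, 4, 9].

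Processes with an exact zero region are called *stealthy*. Björklund [10] constructs examples whose spectrum is not pure point, and Cohen, Cohn and Viazovska [11] bound the largest possible zero region. Neither work prescribes the spectrum outside that region. Step blue noise at the radius (1) is a particularly tight case: its PSD vanishes on an open set, its PCF also touches zero, and its correlations are not integrable.

**Contributions and Findings**: We show that, in all sufficiently high dimensions, (1) is the exact threshold for the existence of step blue noise, and that the threshold is attained (Theorem 3). This follows from a general result: for bounded isotropic spectra with a zero region and square-integrable correlations, subject to a lower bound away from the origin, nonnegativity is sufficient (Theorem 2). We deduce that the short-range PCF and the low-frequency PSD can be prescribed independently (Theorem 4). This supplies the combination of blue noise and Poisson disk sampling that [1] asks for. Finally, for the worst-case decay profile of [1], no homogeneous sampler improves on step blue noise by more than a factor $\sqrt e+o(1)$.

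The samplers we obtain are mixtures of randomly shifted periodic patterns. They have exactly the required expected spectrum, which is the quantity in the error formula, but their individual realizations are not disordered. The proof gives neither an efficient algorithm nor an explicit dimension threshold.

## 2 Preliminaries - Samplers and Their Spectra

We write $\hat f(k)=\int f(x)e^{-2\pi i k\cdot x}dx$ and $\|\cdot\|$ for the $L^2$ norm. Apart from losses, functions on $\mathbb R^d$ are real and even, so the Fourier transform is an involution. Sets are Borel and symmetric under $x\mapsto -x$, and $|E|$ is the volume of $E$. The open centered ball of **volume** $V$ is denoted $D_V$. Its radius is at least $V^{1/d}\sqrt{d/(2\pi e)}$.

**PCF and PSD**: A *sampler* is a stationary point process $X$ in $\mathbb R^d$ with locally finite second moments. Its intensity $N$ is the mean number of points in the unit cube. This is the setting in which the continuous-frequency formulas of [1] hold exactly.

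For $N=1$, the pair measure $\gamma$ is defined by
$$\mathbb E\sum_{x\ne y\in X}F(x,y)=\iint F(x,x+z)\,\gamma(dz)\,dx.$$
The spectral measure $\sigma$ is the Fourier transform of $\delta_0+\gamma-dz$. Both measures are nonnegative [11, §2]. If $\gamma$ has density $1+h$ with $h\in L^2$, the PCF and the PSD are the densities
$$G=1+h,\qquad P=1+\hat h .$$
We call $(G,P)$ *realizable* if it arises from a sampler. This requires $G\ge0$ and $P\ge 0$. Rescaling to intensity $N$ replaces $P(k)$ by $P(N^{-1/d}k)$.

**Generalization Error**: Let $l$ be the loss of a fixed hypothesis, bounded and supported in the unit cube. For a sampler with intensity $N$ and PSD $P$, the error studied in [1] is
$$\mathrm{gen}(l)=\mathbb E\Big(\frac1N\sum_{x\in X}l(x)-\int l\Big)^2=\frac1N\int P(k)\,|\hat l(k)|^2dk.\tag{2}$$

**Lattice Samplers**: A *pattern* is either a lattice $\Lambda$ of covolume one, or a union $\Lambda+\{0,v\}$ where $\Lambda$ has covolume two. Shifting it uniformly modulo $\Lambda$ gives a sampler of intensity one. In the first case, $\gamma$ and $\sigma$ are the counting measures of $\Lambda\setminus0$ and of $\Lambda^*\setminus0$, where $\Lambda^*$ is the dual lattice. In the second case,
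$$\gamma=\sum_{x\in\Lambda\setminus0}\delta_x+\frac12\sum_{x\in\Lambda}(\delta_{x+v}+\delta_{x-v}),\qquad \sigma=\sum_{k\in\Lambda^*\setminus0}\cos^2(\pi k\cdot v)\,\delta_k.\tag{3}$$
A *lattice sampler* draws a pattern at random and then shifts it uniformly.

We need two facts about radial functions.

**Lemma 1.** *Fix $C\geq1$ and let $d$ be large.*

*(a) If $a$ is radial, supported in $D_C$ and bounded by $C$, then $\hat a=O_C(d^{-1/2})$ uniformly outside $D_1$.*

*(b) If $\Omega$ is a radial set disjoint from $D_{1/C}$ and $x\notin D_C$, then*
$$\sum_{j\in\mathbb Z}|x|^{-1}\mathrm{vol}_{d-1}\big(\Omega\cap\{k\cdot x=j\}\big)\le2|\Omega|.$$

*Proof.* Let $q(t)\propto(1-t^2)_+^{(d-3)/2}$ be the density of one coordinate of a uniform unit vector. It is unimodal and $q(0)\le\sqrt d$. Hence $|\hat q(s)|\le\min(1,\sqrt d/s)$ and $\sum_js^{-1}q(j/s)\le1+\sqrt d/s$.

For (a), write $\hat a(x)=\int a(k)\hat q(|k||x|)\,dk$ and integrate separately over $D_{1/d}$ and its complement. For (b), polar coordinates turn the sum into $\int_\Omega\sum_js^{-1}q(j/s)\,dk$, where $s=|k||x|\ge d/(2\pi e)$. ∎

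## 3 Spectral Statistics of Random Lattices

Let $L$ be a Haar-random lattice of covolume one in $\mathbb R^d$, $d\ge6$. Its dual $L^*$ has the same law. For Schwartz $f$, Poisson summation gives
$$Z(f):=\sum_{x\in L\setminus0}f(x)-\int f=\sum_{k\in L^*\setminus0}\hat f(k)-\int\hat f.\tag{4}$$
The formulas of Siegel [13] and Rogers [14], recalled in Appendix A, imply
$$\mathbb EZ(f)=0,\qquad \mathbb EZ(f)^2\le4\|f\|^2.\tag{5}$$
Thus $Z$ extends continuously to $L^2$. By Siegel's formula and approximation, the first expression in (4) remains valid when $f\in L^1\cap L^2$, and the second when $\hat f\in L^1\cap L^2$.

### 3.1 A Limit Law

Put $\|f\|_*=\max(\|f\|,\|f\|_\infty,\|\hat f\|_\infty)$ and $\Psi(z)=e^z-1-z-z^2/2$.

**Theorem 1.** *Fix $K$. As $d\to\infty$, uniformly over $\|f\|_*\le K$,*
$$\mathbb Ee^{iZ(f)}=\exp\Big(-\|f\|^2+\frac12\int\Psi(2if)+\frac12\int\Psi(2i\hat f)\Big)+o(1).$$

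The proof is in Appendix A. The closest results are due to Strömbergsson and Södergren, who prove a Gaussian limit for counts in large balls [16] and a joint Poisson limit for the short vectors of $L$ and $L^*$ [15]. See also Klartag [17] for Poisson approximation in general sets. Our application needs uniformity over oscillating functions with no bound on their $L^1$ norm.

### 3.2 Avoiding and Planting Vectors

Let $\mathcal V(E,\Omega)$ be the event that $L$ has no nonzero vector in $E$ and $L^*$ has none in $\Omega$.

**Lemma 2.** *For each $K\ge1$ there is $c(K)>0$ such that the following holds for all large $d$. Suppose that $|E|,|\Omega|,\|u\|_*\le K$ and $u,\hat u\ge-2$. Put*
$$T=\frac{\|u\|^2}8-\int_E\Big(u+\frac{u^2}4\Big)-\int_\Omega\Big(\hat u+\frac{\hat u^2}4\Big).$$
*Then $\mathbb P\big(\mathcal V(E,\Omega),\ Z(u)>T-1\big)\ge c(K)$. In particular, $\mathbb P(\mathcal V(E,\Omega))\ge c(K)$.*

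Let $\mathbb P_x$ be the law of $L$ given that $x$ is a primitive vector of $L$. It is characterized by Siegel's unfolding formula [13],
$$\mathbb E\sum_{x\in L\text{ primitive}}F(x,L)=\frac1{\zeta(d)}\int\mathbb E_xF(x,L)\,dx.\tag{6}$$
These laws are $SL_d(\mathbb R)$-equivariant. Under $\mathbb P_{e_1}$,
$$L=\{(n+a\cdot y,\,y):n\in\mathbb Z,\ y\in L'\},\qquad L^*=\{(j,\,k-ja):j\in\mathbb Z,\ k\in L'^*\},$$
where $L'$ is Haar-random in $\mathbb R^{d-1}$ and $a$ is uniform modulo $L'^*$. Siegel's formula in dimension $d-1$ then gives two facts under $\mathbb P_x$:

- **(F1)** The mean counting measure of $L\setminus\mathbb Zx$ is Lebesgue measure.
- **(F2)** The mean number of nonzero vectors of $L^*$ in $\Omega$ is the sum in Lemma 1(b).

Define $\mathbb P^*_\xi$ in the same way, with $\xi$ a primitive vector of $L^*$. For a ball $D$, put
$$\mathcal G(\xi,D)=\{L\cap D=\{0\},\ L^*\cap D\subset\mathbb Z\xi\}.$$

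**Lemma 3.** *For each $M\ge1$ there is $c'(M)>0$ such that, for all large $d$ and all $\xi\notin D_{1/M}$, we have $\mathbb P_\xi^*(\mathcal G(\xi,D_M))\ge c'(M)$.*

Both lemmas are proved in Appendix B.

## 4 Realizability of Blue Noise Spectra

Let $M\ge1$, let $h\in L^2$ be radial, and put $G=1+h$ and $P=1+\hat h$. We call $(G,P)$ a *blue noise profile of size $M$* if, almost everywhere:

1. $\|h\|\le M$, $G\le M$ and $P\le M$;
2. $P=0$ on $D_{1/M}$;
3. $G\ge1/M$ and $P\ge1/M$ outside $D_M$.

Both $G$ and $P$ may vanish on arbitrary radial subsets of $D_M$. The correlations need not be weak, continuous or integrable.

**Theorem 2.** *For each $M\geq 1$ there is $d_0(M)$ such that, for $d\ge d_0(M)$, a blue noise profile of size $M$ is realizable if and only if $G\ge0$ and $P\ge0$. In that case it is realized exactly by an isotropic lattice sampler.*

The proof is in Appendix C. As in the duality approach of [12], it is enough to find, for each pair potential $f$, a sampler whose energy is at most $\int fG$. Approximating $G$ does not achieve this, because $f$ may magnify any error.

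Instead, we minimize a penalized energy over an $L^2$ ball whose radius $R$ is much larger than $M$. The optimality condition at the minimizer $u$ leaves three tasks:

- Avoid two sets of bounded volume, one in space and one in frequency.
- Put enough mass on two other sets, of very small volume.
- Have correlation at least $MR$ with $u$ when $\|u\|=R$.

Lemma 2 performs the first task while giving a correlation of order $R^2$, which leaves ample room for the third. The second task is performed by planting pairs and dual vectors with small probability.

## 5 Sampler-Specific Results

**Step Blue Noise Sampler**: We can now determine the largest achievable zero region.

**Theorem 3.** *There is $d_0$ such that, for all $d\ge d_0$, $N>0$ and $\rho_z>0$, a sampler with intensity $N$ and PSD $\mathbf 1\{|k|>\rho_z\}$ exists if and only if $\rho_z\le\rho_z^*$. It can be taken isotropic. For $d=1$, no such sampler exists at $\rho_z=\rho_z^*$.*

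*Proof.* Rescale to $N=1$. The zero region becomes $D_V$ with $V=(\rho_z/\rho_z^*)^d$, and $G=1-\widehat{\mathbf 1_{D_V}}$. This function is continuous and $G(0)=1-V$, so $V\le1$ is necessary.

Suppose $1/2\le V\le1$. Then $0\le G\le2$ and $\|h\|\le1$. By Lemma 1(a), $G\ge1/2$ outside $D_2$ when $d$ is large. Theorem 2 therefore applies with $M=2$.

If $V<1/2$, let $m=\lfloor1/V\rfloor$, so that $mV\in[1/2,1]$. The previous case gives a sampler of intensity $1/m$ with the required PSD. The union of $m$ independent copies has intensity one and the same PSD, because variances add.

Finally, let $d=N=1$, so that $\rho_z^*=1/2$. We use Yamada's obstruction [5]. The number of points in an interval of length $\ell\in\mathbb N+\frac12$ is an integer with half-integer mean, so its variance is at least $1/4$. The step spectrum would give the variance
$$\int_{|k|>1/2}\frac{\sin^2(\pi k\ell)}{\pi^2k^2}\,dk\ \longrightarrow\ \frac2{\pi^2}<\frac14\qquad(\ell\to\infty).\qquad∎$$

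**Combined Blue Noise and Poisson Disk Sampler**: In high dimension, short distances and low frequencies can be designed separately.

**Theorem 4.** *Fix $M\geq 1$ and let $d$ be large. Let $G_0,P_0:D_M\to[0,M]$ be any measurable radial functions with $P_0=0$ on $D_{1/M}$. Then some isotropic sampler of intensity one has $G=G_0$ and $P=P_0$ on $D_M$, and $G,P=1+O_M(d^{-1/2})$ uniformly outside $D_M$.*

*Proof.* We use Beckner's sharp Hausdorff–Young inequality [18],
$$\|\hat g\|_3\le\beta^d\|g\|_{3/2},\qquad\beta=(3/4)^{1/6}<1.\tag{7}$$
By (7) and Hölder's inequality, the map $g\mapsto\hat g|_{D_M}$ has norm at most $M^{1/3}\beta^d\le1/2$ on $L^2(D_M)$. A Neumann series therefore gives radial $a,b$ supported in $D_M$ such that
$$a+\hat b=G_0-1,\qquad \hat a+b=P_0-1\qquad\text{on }D_M,$$
with $\|a\|,\|b\|\le2M^{3/2}$. It follows that $|\hat a|,|\hat b|\le2M^2$, and hence $|a|,|b|\le3M^2$.

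Put $h=a+\hat b$. Lemma 1(a) gives the stated behavior outside $D_M$. The resulting profile is nonnegative and has size $4M^{3/2}$, so Theorem 2 applies. ∎

## 6 Analysis of the Generalization Error

### 6.1 Comparison with Every Other Sampler

By (2) and Theorem 3, for $d\ge d_0$ a single sampler achieves, for every loss,
$$\mathrm{gen}(l)=\frac1N\int_{|k|>\rho_z^*}|\hat l(k)|^2dk .$$
The closed-form gains computed in [1] are therefore attained.

The worst-case losses of [1] have spectral decay $|k|^{-d-1}$. Inserting this profile in (2) gives $N^{-1-1/d}\,\mathcal E$, where $\mathcal E=\int|k|^{-d-1}\sigma(dk)$ is evaluated at intensity one. Let $v_d$ be the volume of the ball of radius one.

**Lemma 4.** *Every sampler has $\mathcal E\ge d\,v_{d+1}$. Step blue noise at $\rho_z^*$ has $\mathcal E=d\,v_d^{1+1/d}=(\sqrt e+o(1))\,d\,v_{d+1}$.*

*Proof.* The lower bound is the standard theta-function argument; compare [19]. Since $\gamma\ge0$, we have $\int e^{-\pi|k|^2/s^2}\sigma(dk)\ge s^d-1$. Also
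$$|k|^{-d-1}=(d+1)v_{d+1}\int_0^\infty e^{-\pi|k|^2/s^2}s^{-d-2}ds.$$
Discarding $s<1$ gives $\mathcal E\ge(d+1)v_{d+1}\int_1^\infty(s^d-1)s^{-d-2}ds=d\,v_{d+1}$.

For the step spectrum, $\mathcal E=d\,v_d/\rho_z^*$ with $\rho_z^*=v_d^{-1/d}$. Stirling's formula gives the ratio. ∎

### 6.2 Implications for Sample Design

Within the class of Theorem 2, a designer may optimize the spectrum subject to the two nonnegativity constraints alone. The optimum will be realizable.

Blue noise and Poisson disk constraints do not compete at these scales. Taking $G_0=P_0=0$ in Theorem 4 gives an exclusion ball and a zero region, each of any fixed volume, with almost flat behavior elsewhere. It also shows that the threshold (1) depends on the spectrum being exactly flat.

The expected spectrum controls the error of each fixed hypothesis, and this should not be read as a uniform bound. Consider the lattice sampler of Theorem 3 at $\rho_z^*$. By Minkowski's theorem, every realization has a nonzero dual vector $k$ with $|k|\le2\rho_z^*$. By (3), some sinusoid of unit amplitude and frequency $k$ or $2k$ has average at least $1/2$ over that realization, although its spatial mean is zero. Uniform guarantees over rich hypothesis classes thus need information beyond the expected spectrum.

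## 7 Conclusions

We have proved that step blue noise exists, in all sufficiently high dimensions, exactly up to the radius allowed by the two nonnegativity conditions. The same conditions characterize realizability for all blue noise profiles of bounded size. Our argument does not decide the smallest dimension in which the radius (1) is attained. It also leaves open whether that radius can be attained by an ergodic sampler, or by a design with exactly $N$ points on the torus.

## Appendix A: Proof of Theorem 1

### A.1 Cumulants

Let $W\subset\mathbb Q^n$ be a subspace of dimension $r$. Let $C$ be an $n\times r$ matrix whose columns form a $\mathbb Z$-basis of $W\cap\mathbb Z^n$. For Schwartz $f$, put
$$I_W(f)=\int_{(\mathbb R^d)^r}\prod_{i=1}^nf\Big(\sum_jC_{ij}y_j\Big)dy,$$
with $I_{\{0\}}(f)=f(0)^n$. Rogers' formula, in the form of [15, Theorem 1.5 and Remark 2.2], states that
$$\mathbb E\Big(\sum_{x\in L}f(x)\Big)^n=\sum_WI_W(f)\qquad(n<d),$$
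with absolute convergence. The case $n=1$ is Siegel's formula.

The sets $U\subset\{1,\dots,n\}$ for which $W=(W\cap\mathbb Q^U)\oplus(W\cap\mathbb Q^{U^c})$ form a Boolean algebra. Call $W$ *connected* if this algebra is trivial. Every $W$ is uniquely a direct sum of connected subspaces over a partition of the coordinates, and $I_W$ factors accordingly. The cumulants of $Z(f)$ are therefore
$$\kappa_n=\sum_{W\subset\mathbb Q^n\text{ connected}}I_W(f),\qquad2\le n<d.\tag{8}$$

For $n=2$, the connected subspaces are spanned by coprime pairs $(a,b)$ with $a\ge1$ and $b\ne0$. Cauchy–Schwarz gives $\kappa_2\le2\zeta(d/2)^2\|f\|^2$, which proves (5).

For an $r$-set $B$ of coordinates, let $p_B$ be the corresponding minor of $C$, and put $H(W)=\max_B|p_B|$. Call $B$ a *base* if $p_B\ne0$. For a base, $W=\{x:x_{B^c}=Ax_B\}$ for a matrix $A$ whose minors have the form $\pm p_{B'}/p_B$. Call a row or column of $A$ *redundant* if it has at least two nonzero entries and deleting it does not lower the rank.

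**Lemma 5.** *If $W$ is connected, $H(W)=1$ and $2\le r\le n-2$, then for some base the matrix $A$ has a redundant row or column.*

*Proof.* By connectedness, no coordinate vanishes identically on $W$ or on $W^\perp$.

Suppose that two coordinates are proportional on $W$, and let $U$ be the set of all coordinates proportional to them. It is a proper subset, since $r\ge2$. If a nonzero $w\in W$ vanished outside $U$, then $W=\mathbb Qw\oplus\{x\in W:x_U=0\}$ would be disconnected. Hence some base is disjoint from $U$. For this base the rows indexed by $U$ are proportional. Each has at least two nonzero entries, because no base coordinate lies in $U$. These rows are redundant.

If two coordinates are proportional on $W^\perp$, the same argument gives a redundant column. Indeed, $W^\perp$ is connected, its bases are the complements of the bases of $W$, and its matrices are $-A^{\mathsf T}$.

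Assume that neither case occurs. Then every row and column of every $A$ has at least two nonzero entries. We are done unless every $A$ is square and invertible, which means that the complement of every base is a base. We rule this out directly; compare [20] for the matroid version.

Let $\Pi$ be the orthogonal projection onto $W$, and put $Q=\mathrm{Id}-2\Pi$. Since $p_B^2=1$ for every base, Cauchy–Binet gives
$$\det Q_{UU}=\frac{\det\big(C^{\mathsf T}(\mathrm{Id}-2\,\mathrm{diag}\,\mathbf 1_U)C\big)}{\det(C^{\mathsf T}C)}=\frac{\sum_{B\text{ base}}(-1)^{|B\cap U|}}{\#\{\text{bases}\}}.$$
For odd $|U|$, the terms $B$ and $B^c$ cancel. So $Q$ has zero diagonal. The graph of its nonzero entries is bipartite, because a shortest odd cycle would be chordless and would give a nonzero principal minor.

Since $Q^2=\mathrm{Id}$, after reordering coordinates we have $Q=\begin{pmatrix}0&O^{\mathsf T}\\O&0\end{pmatrix}$ with $O$ orthogonal. Then $W=\{(x,-Ox)\}$, so $-O$ is one of the matrices $A$ and has entries in $\{0,\pm1\}$. Each of its rows therefore has a single nonzero entry, a contradiction. ∎

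### A.2 Bounds on the Integrals

**Lemma 6.** *Let $f$ be Schwartz with $\|f\|_*\le1$, and let $W$ be connected with $n\ge2$. Then $|I_W(f)|\le H(W)^{-d/2}$. If $H(W)=1$ and $2\le r\le n-2$, then $|I_W(f)|\le\beta^d$.*

*Proof.* For any base $B$,
$$I_W(f)=|p_B|^{-d}\int\prod_{i\in B}f(x_i)\prod_{j\notin B}f((Ax)_j)\,dx.$$
Choose an invertible submatrix $A_0=A_{JS}$ of size $\operatorname{rank}A$, with rows $J$ and columns $S$. Let $c$ range over the remaining columns and $e$ over the remaining rows. Write column $c$ as $A_{\cdot c}=A_{\cdot S}w_c$ with $w_c\in\mathbb R^S$.

On $L^2((\mathbb R^d)^S)$, define
$$T_cg(y)=\int f(t)\,g(y-w_ct)\,dt,\qquad R_eg(y)=f(A_{eS}y)\,g(y),$$
$$\varphi(y)=\prod_{i\in S}f(y_i),\qquad\psi(y)=\prod_{j\in J}f((A_0y)_j).$$
The substitution $y=x_S+\sum_cw_cx_c$ gives
$$I_W(f)=|p_B|^{-d}\Big\langle\psi,\ \prod_eR_e\prod_cT_c\,\varphi\Big\rangle.\tag{9}$$
The $R_e$ are commuting self-adjoint contractions, because $\|f\|_\infty\le1$. So are the $T_c$, because $\|\hat f\|_\infty\le1$. Also $\|\varphi\|\le1$ and $\|\psi\|\le|\det A_0|^{-d/2}\le|p_B|^{d/2}$. Choosing $|p_B|=H(W)$ proves the first bound.

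For the second bound, take the base from Lemma 5, and choose $A_0$ to omit the redundant row or column. All minors of $A$ lie in $\{0,\pm1\}$. There are two cases.

*Case 1: some $A_{ec}=A_{eS}w_c$ is nonzero.* In the coordinates $y=y'+w_ct$ with $A_{eS}y'=0$, the operator $R_eT_c$ acts in the variable $t$ as $g\mapsto f\cdot(f*g)$. By Hölder's inequality and (7),
$$\|f\cdot(f*g)\|\le\|f\|_6\|f*g\|_3\le\beta^d\|f\|_6\|\hat f\|_6\|g\|\le\beta^d\|g\|.$$
These two factors can be made adjacent in (9), which gives the bound.

*Case 2: every $A_{ec}$ is zero.* All the operators in (9) now commute. If $e$ is the redundant row, it has two entries $\pm1$ in the columns $S$. Integrate first over the corresponding two variables. With $F=f^2$, this gives
$$\|R_e\varphi\|^2\le\|F*F*F\|_\infty\le\|\hat F\|_3^3\le\beta^{3d}.$$
If $c$ is the redundant column, it has two entries $\pm1$ in the rows $J$. Plancherel's theorem in the variables $A_0y$ gives
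$$\|T_c\psi\|^2=\int\hat f\Big(\sum_{j\in J}A_{jc}\xi_j\Big)^2\prod_{j\in J}\hat f(\xi_j)^2\,d\xi\le\beta^{3d},$$
by the same estimate with $F=\hat f^2$. Either inequality suffices in (9). ∎

### A.3 Passing to the Limit

A subspace is determined by its minors, so at most $(n+1)(2H+1)^{2^n}$ subspaces have $H(W)=H$. By Lemma 6 and homogeneity, for fixed $n$ and $K$ the terms of (8) with $H\ge2$ sum to $o(1)$. So do the finitely many terms with $H=1$ and $2\le r\le n-2$.

What remains are the $2^{n-1}$ lines spanned by sign vectors and their orthogonal complements. Each line contributes $\int f^n$, and each complement contributes $\int\hat f^n$. The two families coincide when $n=2$. Hence, uniformly over Schwartz $f$ with $\|f\|_*\le K$,
$$\kappa_2=2\|f\|^2+o(1),\qquad\kappa_n=2^{n-1}\Big(\int f^n+\int\hat f^n\Big)+o(1)\quad(n\ge3).$$

The main terms are at most $(2K)^n$ in absolute value. From any sequence of such $f$ with $d\to\infty$, we can extract a subsequence along which all of them converge, say to $\kappa_n^\infty$. The limiting moments have the entire generating function $\exp\sum_{n\geq 2}\kappa_n^\infty z^n/n!$, so the method of moments applies. Both sides of the formula in Theorem 1 converge to the value of this function at $z=i$. This proves the theorem for Schwartz functions.

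For general $f$, put $g_m(x)=e^{-\pi|x|^2/m^2}$ and $f_m=(fg_m)*\hat g_m$. These are Schwartz functions with $\|f_m\|_*\le\|f\|_*$, and $f_m\to f$ in $L^2$. Hence $f_m\to f$ and $\hat f_m\to\hat f$ in $L^3$. For fixed $d$, both sides pass to the limit by (5) and the inequality
$$|\Psi(i(a+b))-\Psi(ia)|\le\tfrac12|b|(|a|+|b|)^2\qquad(a,b\in\mathbb R).\tag{10}$$
This completes the proof. ∎

## Appendix B: Proofs of Lemmas 2 and 3

### B.1 Proof of Lemma 2

Suppose that the probability tends to zero along a sequence of data with $d\to\infty$. Let $\nu$ count the nonzero vectors of $L$ in $E$, and let $\nu^*$ count those of $L^*$ in $\Omega$. Then $Z(\mathbf 1_E)=\nu-|E|$ and $Z(\widehat{\mathbf 1_\Omega})=\nu^*-|\Omega|$.

Apply Theorem 1 to $f=su+t_1\mathbf 1_E+t_2\widehat{\mathbf 1_\Omega}$, with $s$ fixed and $t_1,t_2\in[0,2\pi]$. By (7), both $\widehat{\mathbf 1_\Omega}$ and $\widehat{\mathbf 1_E}$ tend to zero in $L^3$. By (10) they can be dropped from the two $\Psi$-integrals. By Hölder's inequality, $\langle\mathbf 1_E,\widehat{\mathbf 1_\Omega}\rangle\to0$. Expanding $\|f\|^2$, we obtain, uniformly in $t_1,t_2$,
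$$\mathbb Ee^{isZ(u)+it_1\nu+it_2\nu^*}=\exp\Big(\Phi(is)+\frac12\int_E(e^{2it_1+2isu}-1)+\frac12\int_\Omega(e^{2it_2+2is\hat u}-1)\Big)+o(1).$$
Here
$$\Phi(z)=mz+\tau z^2+\frac12\int_{E^c}\Psi(2zu)+\frac12\int_{\Omega^c}\Psi(2z\hat u),$$
$$m=-\int_Eu-\int_\Omega\hat u,\qquad\tau=\|u\|^2-\int_Eu^2-\int_\Omega\hat u^2.$$
Averaging over $t_1,t_2$ isolates the event $\nu=\nu^*=0$:
$$\mathbb E\big[e^{isZ(u)};\,\mathcal V(E,\Omega)\big]=e^{-(|E|+|\Omega|)/2}\,e^{\Phi(is)}+o(1).$$
Taking $s=0$ shows that $\mathbb P(\mathcal V(E,\Omega))\ge e^{-K}-o(1)$.

The entire functions $\Phi$ are locally uniformly bounded, so a subsequence converges locally uniformly to some $\Phi_\infty$. By Lévy's continuity theorem, the conditional law of $Z(u)$ given $\mathcal V(E,\Omega)$ converges to the law of a variable $Y$. The characteristic function of $Y$ is entire, so $\mathbb Ee^{sY}=e^{\Phi_\infty(s)}$ for real $s$. Thus $\Phi'_\infty(1/8)$ is a weighted mean of $Y$, and
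$$\mathbb P\big(Y\ge\Phi'_\infty(1/8)\big)>0.$$

Now $\Psi'\ge0$ on $\mathbb R$, and $\Psi'(y)\le y^2/2$ for $y\le0$. Hence $t\,\Psi'(2st)\ge-4s^2t^2$ for $t\ge-2$ and $s>0$. It follows that
$$\Phi'(s)\ge m+2s\tau-8s^2\|u\|^2 .$$
At $s=1/8$ the right side equals $T$. So eventually $T-1<\Phi'_\infty(1/8)-1/2$. By the portmanteau theorem, the conditional probability of $Z(u)>T-1$ has a positive lower limit. This is a contradiction. ∎

### B.2 Proof of Lemma 3

Put $D'=(1+1/d)D_M$ and $\Sigma=\{\xi':|\xi|\le|\xi'|\le(1+1/d)|\xi|\}$. Then $|D'|\le eM$. The volume of $\Sigma$ is at least that of the ball of radius $|\xi|$, which is at least $1/M$.

Each $\xi'\in\Sigma$ is mapped to $\xi$ by some $A\in SL_d(\mathbb R)$ with $\|A^{\pm1}\|_{\rm op}\le1+1/d$. The map $L\mapsto A^{-\mathsf T}L$ sends $\mathbb P^*_{\xi'}$ to $\mathbb P^*_\xi$, and it sends $\mathcal G(\xi',D')$ into $\mathcal G(\xi,D_M)$. Average over $\xi'$ and use (6). The expected number of imprimitive vectors in $\Sigma$ is $(1-1/\zeta(d))|\Sigma|$, so
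$$\mathbb P_\xi^*(\mathcal G(\xi,D_M))\ge\frac1{|\Sigma|}\,\mathbb E\,\#\{\xi'\in L^*\cap\Sigma:\mathcal G(\xi',D')\text{ holds}\}-\Big(1-\frac1{\zeta(d)}\Big).$$
The last term tends to zero. It remains to bound the first term from below.

By Lemma 2, $\mathbb P(\mathcal V(D',D'))\ge c_0:=c(eM)$. On this event every vector of $L^*\cap\Sigma$ is counted. By (5), the expectation is then at least $c_0|\Sigma|-2|\Sigma|^{1/2}$. This suffices when $|\Sigma|\ge16/c_0^2$.

Otherwise $D'$ and $\Sigma$ lie in a ball of bounded volume. By [15, Theorem 1.6], the ball volumes determined by the pairs $\pm x\in L$ and $\pm k\in L^*$ converge jointly to two independent Poisson processes of intensity $1/2$. Consider the event that $L\cap D'=\{0\}$ and that $L^*$ has exactly one nonzero pair in $D'\cup\Sigma$, with this pair lying in $\Sigma$. Its probability is
$$\tfrac12|\Sigma|\,e^{-(|D'|+|D'\cup\Sigma|)/2}+o(1).$$
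The error is uniform, as one sees by passing to subsequences along which the volumes converge. On this event the pair is counted, which gives the required bound. ∎

## Appendix C: Proof of Theorem 2

Necessity was noted in Section 2. Fix a blue noise profile of size $M$ with $G,P\ge0$.

### C.1 Setup

Let $\mathcal K$ be the space of patterns, of either kind, with $\Lambda^*\cap D_{1/M}=\{0\}$. In the two-coset case $v$ ranges over all of $\mathbb R^d/\Lambda$. By Mahler's compactness criterion, $\mathcal K$ is compact. For Schwartz $f$, the integral $\int f\,d\gamma$ is a continuous function of the pattern.

For a finite measure $\mu$ on $\mathcal K$, of mass $|\mu|$, let $\gamma_\mu$ and $\sigma_\mu$ be the integrals of $\gamma$ and $\sigma$ against $\mu$. Call $\mu$ *regular* if $\gamma_\mu$ has a density $G_\mu=|\mu|+h_\mu$ with $h_\mu\in L^2$. Then $\sigma_\mu$ has density $P_\mu=|\mu|+\hat h_\mu$. Both densities are nonnegative, and $P_\mu=0$ on $D_{1/M}$.

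If $\mu$ has a bounded density $w$ with respect to the law of $L$, then (5) shows that it is regular, with
$$\langle h_\mu,f\rangle=\mathbb E[wZ(f)],\qquad\|h_\mu\|\le2(\mathbb Ew^2)^{1/2}.\tag{11}$$

We fix constants that depend only on $M$. Put $R=25M$, $c_1=c(3R^2)$ and $K=2M/c'(M)$. Choose $b\ge1$ so large that $\alpha=R^2/b^2$ satisfies
$$(M+K)\alpha\le\tfrac12,\qquad4KM\alpha\le1,\qquad R\big(3M\alpha/\sqrt{c_1}+2K\sqrt\alpha\big)\le1.\tag{12}$$
Put $c_2=c(R^2+b+1)$ and $\eta=\min(1/R,\sqrt{c_2}/2)$. Take $d$ so large that Lemmas 1–3 apply with these parameters, that $2^d\ge M^2$, and that $\epsilon_d:=1-1/\zeta(d)\le1/(2KM)$.

Write $[u]$ for the pointwise truncation of $u$ to the interval $[-1,b]$.

### C.2 Constructing a Competitor

**Lemma 7.** *Let $u$ be radial, with $\|u\|\le R$, with $\hat u=0$ on $D_{1/M}$, and with $\|u-[u]\|+\|\hat u-[\hat u]\|\le\eta$. Put*
$$E^-=\{u<-1\},\quad E^+=\{u>b\},\quad\Omega^-=\{\hat u<-1\},\quad\Omega^+=\{\hat u>b\}.$$
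*Then there is a regular, rotation-invariant probability measure $\mu$ on $\mathcal K$ such that:*

*(i) $G_\mu\le G$ on $E^-$, and $P_\mu\le P$ on $\Omega^-$;*

*(ii) $G_\mu\ge G$ on $E^+$, and $P_\mu\ge P$ on $\Omega^+$;*

*(iii) if $\|u\|=R$, then $\langle h_\mu,u\rangle\ge MR$.*

*Proof.* By Chebyshev's inequality, $|E^-|,|\Omega^-|\le R^2$ and $|E^+|,|\Omega^+|\le\alpha$. We build $\mu$ from three components.

**The main component.** Put $r=u-[u]$ and $r'=\hat u-[\hat u]$. Each is supported on a set of volume at most $R^2$, so $\|r\|_1,\|r'\|_1\le R\eta\le1$. The function $\tilde u=u-r-\widehat{r'}$ satisfies
$$\tilde u=[u]-\widehat{r'},\qquad\widehat{\tilde u}=[\hat u]-\hat r,\qquad\|\tilde u-u\|\le\eta.$$
So $\tilde u$ and $\widehat{\tilde u}$ take values in $[-2,b+1]$. They lie in $[-2,0]$ on $E^-$ and on $\Omega^-$ respectively, and $|\widehat{\tilde u}|\le1$ on $D_{1/M}$.

Apply Lemma 2 to $\tilde u$, with $E=E^-$ and $\Omega=\Omega^-\cup D_{1/M}$. The preceding bounds give $T\ge\|\tilde u\|^2/8-2$. Let $\mu_0$ be the law of $L$ conditioned on the event in that lemma, which has probability at least $c_2$. Then $G_{\mu_0}=0$ on $E^-$ and $P_{\mu_0}=0$ on $\Omega^-$. If $\|u\|=R$, then (11) gives
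$$\langle h_{\mu_0},u\rangle\ge T-1-\frac{2\eta}{\sqrt{c_2}}\ge\frac{(R-1)^2}8-4.\tag{13}$$

**Planted pairs.** For $v\in E^+$, let $\mu^v$ be the law of the pattern $\Lambda+\{0,v\}$ with $\Lambda=2^{1/d}L$, conditioned on two requirements:

- $\Lambda$ has no nonzero vector in $E^-\cup(E^-+v)\cup(E^--v)$;
- $\Lambda^*$ has no nonzero vector in $\Omega^-\cup D_{1/M}$.

In terms of $L$ and $L^*$, both excluded sets have volume at most $3R^2$. The conditioning event therefore has probability at least $c_1$.

Put $\mu_1=M\int_{E^+}\mu^v\,dv$, which has mass at most $M\alpha$. By (3), each pattern satisfies
$$\int f\,d\gamma=f(v)+\int f+Z\big(f_v(2^{1/d}\cdot)\big),\qquad f_v=f+\tfrac12f(\cdot+v)+\tfrac12f(\cdot-v).$$
Since $\|f_v(2^{1/d}\cdot)\|\le\sqrt2\|f\|$, the bound (5) shows that $\mu_1$ is regular and that
$$\|h_{\mu_1}-M\mathbf 1_{E^+}\|\le3M\alpha/\sqrt{c_1}.\tag{14}$$
The atoms at $\pm v$ give $G_{\mu_1}\ge M$ on $E^+$. The conditioning, together with $\pm v\notin E^-$, gives $G_{\mu_1}=0$ on $E^-$ and $P_{\mu_1}=0$ on $\Omega^-$.

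**Planted frequencies.** Let $\mathcal G$ be the event that $\mathcal G(\xi,D_M)$ holds for some primitive $\xi\in L^*\cap\Omega^+$. Such a $\xi$ lies outside $D_{1/M}$, so $2\xi\notin D_M$. On $\mathcal G$ we therefore have
$$L\cap D_M=\{0\},\qquad L^*\cap D_M\subset\{0\}\cup\Omega^+,$$
and in particular $L\in\mathcal K$.

Let $\mu_2$ have density $K\mathbf 1_{\mathcal G}$ with respect to the law of $L$. Siegel's formula gives $\mathbb P(\mathcal G)\le\alpha$, so
$$|\mu_2|\le K\alpha,\qquad\|h_{\mu_2}\|\le2K\sqrt\alpha.\tag{15}$$
We also have $G_{\mu_2}=0$ on $D_M$ and $P_{\mu_2}=0$ on $D_M\setminus\Omega^+$.

By (6), imprimitive vectors have intensity $\epsilon_d$. Separating them from primitive vectors gives, almost everywhere,
$$G_{\mu_2}(x)\le K\big(\mathbb P_x(\mathcal G)+\epsilon_d\big),\qquad\frac{K}{\zeta(d)}\mathbb P^*_k(\mathcal G)\le P_{\mu_2}(k)\le K\big(\mathbb P^*_k(\mathcal G)+\epsilon_d\big).$$
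We estimate these probabilities in three cases.

- If $k\in\Omega^+$, Lemma 3 gives $\mathbb P_k^*(\mathcal G)\ge c'(M)$. Hence $P_{\mu_2}\ge M$ on $\Omega^+$.
- If $k\notin\Omega^+$, a primitive vector in $\Omega^+$ must lie outside $\mathbb Zk$. By (F1), applied to $L^*$, we get $\mathbb P_k^*(\mathcal G)\le\alpha$.
- If $x\notin D_M$, then (F2) and Lemma 1(b) give $\mathbb P_x(\mathcal G)\le2\alpha$.

Our choices ensure $K(2\alpha+\epsilon_d)\le1/M$. Using condition 3 outside $D_M$ and nonnegativity inside it, we conclude that $G_{\mu_2}\le G$ almost everywhere and that $P_{\mu_2}\le P$ outside $\Omega^+$.

**The mixture.** Put $\mu=(1-|\mu_1|-|\mu_2|)\mu_0+\mu_1+\mu_2$. By (12), the coefficient of $\mu_0$ is at least $1/2$.

Only $\mu_2$ contributes to $G_\mu$ on $E^-$ and to $P_\mu$ on $\Omega^-$, so (i) holds. Since $G,P\le M$, the two planted components give (ii). If $\|u\|=R$, then (12)–(15) and the positivity of $u$ on $E^+$ give
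$$\langle h_\mu,u\rangle\ge\frac{(R-1)^2}{16}-3\ge36M^2-3\ge MR.$$
Finally, average $\mu$ over $O(d)$. This preserves regularity and (i)–(iii), because $u$, $G$ and $P$ are radial. ∎

### C.3 The Duality Argument

Let $f$ be a radial Schwartz function. We claim that some rotation-invariant probability measure $\mu$ on $\mathcal K$ satisfies
$$\int f\,d\gamma_\mu\le\int fG.\tag{16}$$

Let $\mathcal H$ be the Hilbert space of radial $u\in L^2$ with $\hat u=0$ on $D_{1/M}$. For $\varepsilon>0$, consider
$$\mathcal J(u)=\langle f,u\rangle+\frac1{2\varepsilon}\Big(\|u-[u]\|^2+\|\hat u-[\hat u]\|^2\Big).$$
This functional is convex, continuous and differentiable. It therefore has a minimizer $u$ on the ball $\|u\|\le R$ of $\mathcal H$. Since $\mathcal J(u)\le\mathcal J(0)=0$, the sum of squares is at most $2\varepsilon R\|f\|$. For small $\varepsilon$, Lemma 7 applies to $u$.

Let $\mu$ be the resulting measure, and put $g=h_\mu-h=G_\mu-G$. Both spectra vanish on $D_{1/M}$, so $g\in\mathcal H$. At the minimizer, the gradient of $\mathcal J$ in $\mathcal H$ equals $-\lambda u$, where $\lambda\ge0$ and $\lambda=0$ unless $\|u\|=R$. Pairing with $g$ gives
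$$\langle f,g\rangle=-\frac1\varepsilon\langle u-[u],g\rangle-\frac1\varepsilon\langle\hat u-[\hat u],\hat g\rangle-\lambda\langle u,g\rangle.$$

The function $u-[u]$ is negative on $E^-$, positive on $E^+$, and zero elsewhere. By (i) and (ii), the first inner product on the right is nonnegative. The second is nonnegative for the same reason. If $\lambda>0$, then (iii) gives $\langle u,g\rangle\ge MR-R\|h\|\ge0$. Hence $\langle f,g\rangle\le0$, which is (16).

The rotation-invariant probability measures on $\mathcal K$ form a convex, weakly compact set. Given radial Schwartz functions $f_1,\dots,f_n$, the vectors $(\int f_i\,d\gamma_\mu)_{i\le n}$ therefore form a compact convex subset of $\mathbb R^n$. This subset contains $(\int f_iG)_{i\le n}$, since otherwise a separating linear combination of the $f_i$ would violate (16).

By the finite intersection property, a single $\mu$ satisfies $\int f\,d\gamma_\mu=\int fG$ for all radial Schwartz $f$. Both $\gamma_\mu$ and $G\,dx$ are rotation-invariant, so they are equal. In particular $\gamma_\mu(\{0\})=0$, so almost surely no point is repeated. The lattice sampler defined by $\mu$ is isotropic, has intensity one, and has PCF $G$ and PSD $P$. ∎
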